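# WHEN REJECTING UNFAVORABLE STEPS REMOVES THE BIAS OF SIMULTANEOUS PERTURBATION LIKELIHOOD MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a fixed perturbation size $\delta$, the simultaneous perturbation gradient approximation has an $O(\delta^2)$ bias. This paper determines when the effect of that bias is eliminated merely by rejecting steps that lower the likelihood. We assume exact evaluations, Bernoulli perturbations, small $\delta$, and a smooth log-likelihood that is strongly concave on a level set and whose third derivative at the maximizer vanishes along no sign vector. With gains that tend to zero and have infinite sum, the iterates converge to the exact maximizer from every start in the level set if and only if the signs of that third derivative are *not* those of a weighted vote, ties being allowed. In Spall's signal-plus-noise problem, with large samples and finitely many noise covariances, this never happens with six or fewer parameters. It happens for an open set of noise covariances with seven or more. In a random model with $p$ parameters, the three-way interaction needed to produce the effect is only $2^{-p}$, to within a polynomial factor.

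## 1. INTRODUCTION

Simultaneous perturbation stochastic approximation (SPSA) was introduced by Spall [1987] for computing a maximum likelihood estimate (MLE), that is, a root $\theta^*\in R^p$ of

$$s(\theta)=\partial L(\theta)/\partial\theta=0, \tag{1.1}$$

where $L$ is the log-likelihood. In that paper $L$ is evaluated exactly and the perturbation size $\delta$ is held fixed. Its footnote 2 asks how the resulting $O(\delta^2)$ bias affects convergence. Separately, its Subsection 4.3 reports that a three-parameter experiment improved when updates that lowered $L$ were discarded, and suggests this safeguard for the early iterations. We connect the two remarks: *if the safeguard is never switched off, does it remove the effect of the bias?*

Existing analyses treat the bias in other ways. Spall [1992] obtains exact convergence by letting $\delta\to0$. For fixed $\delta$, Ramaswamy and Bhatnagar [2018] prove convergence to a neighborhood of the optimum, and Lauand and Meyn [2025] show that a one-measurement version converges to a point within $O(\delta^2)$ of it. Gerencsér and Vágó [2001] obtain geometric convergence for noise-free quadratics, where there is no bias. Direct search methods also reject unfavorable steps (Kolda, Lewis, and Torczon [2003], Gratton et al. [2015]), but their trial directions are designed so that an improving one is available. In SPSA the orientation of each step is dictated by the biased difference, and an improving step may never be offered. To our knowledge, no criterion for exact convergence has been given in this situation.

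The answer depends on the signs of the third derivative of $L$ at $\theta^*$ along the $2^p$ perturbation directions. Under the regularity conditions of Section 2, and for small $\delta$, there are two cases. If those signs agree with a weighted vote among the coordinates, half of the starting points near $\theta^*$ never converge to it. If they do not, the algorithm converges to $\theta^*$ itself, and for the usual gains its error is of the order of the gain. This criterion lets us find the smallest dimension in which exact convergence can be guaranteed for Spall's own model in large samples. That dimension is seven, which lies between the two he tested.

Section 2 describes the algorithm and the criterion. Section 3 proves the criterion, locates its threshold in a random high-dimensional model, and compares the result with the Kiefer-Wolfowitz procedure. Section 4 treats the signal-plus-noise problem, and Section 5 discusses the scope of the results.

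## 2. OVERVIEW OF SPSA WITH REJECTION

Subsection 2.1 gives the recursion and our assumptions. Subsection 2.2 defines the property of the third derivative that governs convergence.

### 2.1 The Algorithm and Its Regularity Conditions

Let $\Omega=\{-1,1\}^p$, and let $\varepsilon(0),\varepsilon(1),\ldots$ be independent and uniform on $\Omega$. Put

$$d(\theta,\varepsilon)=\frac{L(\theta+\delta\varepsilon)-L(\theta-\delta\varepsilon)}{2\delta}.$$

Spall's estimate of $s(\theta)$ is $d(\theta,\varepsilon)\varepsilon$. Given gains $a(k)>0$, form the candidate

$$\theta'(k)=\hat\theta(k)+a(k)\,d(\hat\theta(k),\varepsilon(k))\,\varepsilon(k), \tag{2.1}$$

and set

$$\hat\theta(k+1)=\begin{cases}\theta'(k)&\text{if }L(\theta'(k))\ge L(\hat\theta(k)),\\ \hat\theta(k)&\text{otherwise.}\end{cases} \tag{2.2}$$

An iteration uses three new evaluations of $L$. We take $L=-\infty$ outside the parameter set and impose two conditions.

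**(C1)** For some $L_0<\sup L$, the set $S=\{L\ge L_0\}$ is compact and convex, $L$ is of class $C^4$ on a neighborhood of $S$, and its Hessian is negative definite on $S$.

Thus $L$ has a unique maximizer $\theta^*$, interior to $S$. Define the cubic form

$$T(x)=\frac{d^3}{dt^3}L(\theta^*+tx)\Big|_{t=0}.$$

**(C2)** $T(\varepsilon)\ne0$ for every $\varepsilon\in\Omega$.

Let $|\cdot|$ denote the Euclidean norm, and put $V(\theta)=[L(\theta^*)-L(\theta)]^{1/2}$. By (C1),

$$V(\theta)\asymp|\theta-\theta^*|\asymp|s(\theta)|\quad\text{on }S, \tag{2.3}$$

where $\asymp$ means equality to within constant factors. For small $\delta$, Taylor's theorem gives, uniformly on $S\times\Omega$,

$$d(\theta,\varepsilon)=\varepsilon\cdot s(\theta)+\frac{\delta^2}{6}\Big[T(\varepsilon)+O(\delta+|\theta-\theta^*|)\Big]. \tag{2.4}$$

### 2.2 Rough Weights and the Margin

Regard $\varepsilon$ as a list of $p$ votes, with the motion passing when $T(\varepsilon)>0$. Adapting a term from the theory of simple games (Taylor and Zwicker [1999]), call $T$ *roughly weighted* if there is a vector $w\ne0$ with

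$$T(\varepsilon)\,(w\cdot\varepsilon)\ge0\qquad\forall\,\varepsilon\in\Omega. \tag{2.5}$$

The weights may have either sign, and ties $w\cdot\varepsilon=0$ may be decided either way.

Say that $T$ has *margin* $\gamma>0$ if, for every unit vector $u$, at least a fraction $\gamma$ of the points of $\Omega$ satisfy

$$T(\varepsilon)\ge\gamma\quad\text{and}\quad u\cdot\varepsilon\ge\gamma. \tag{2.6}$$

*The form $T$ has a margin if and only if it is not roughly weighted.* Indeed, (2.6) with $u=-w/|w|$ contradicts (2.5). Conversely, suppose that (2.5) has no nonzero solution. Since $T$ is odd, the continuous function $u\mapsto\max_\varepsilon\min\{T(\varepsilon),u\cdot\varepsilon\}$ is then positive on the unit sphere. The smaller of its minimum and $2^{-p}$ is a margin.

## 3. THE EFFECT OF REJECTION ON THE BIAS

### 3.1 Introduction

Theorem 1 shows that rough weights are the only obstruction to exact convergence. Theorem 2 shows how little interaction among the parameters is needed to destroy them when $p$ is large. Subsection 3.3 shows that both rejection and simultaneous perturbation are needed for the effect.

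For a function $F$ on $\Omega$, let $\langle F\rangle$ be its average and $\|F\|^2=\langle|F|^2\rangle$. Write $F=\sum_B F_B\prod_{l\in B}\varepsilon_l$, where $B$ ranges over subsets of $\{1,\ldots,p\}$, so that $\|F\|^2=\sum|F_B|^2$. We use Bonami's inequality (O'Donnell [2014], Chapter 9): if $F$ is real and of degree at most three, then

$$\langle F^4\rangle\le 9^3\|F\|^4. \tag{3.1}$$

On $\Omega$, any cubic form can be written as

$$T(\varepsilon)=v\cdot\varepsilon+\tau R(\varepsilon), \tag{3.2}$$

where $\tau\ge0$ and, when $\tau>0$, $R$ is a combination of products of three distinct coordinates with $\|R\|=1$. We call $\tau$ the *interaction* of $T$. The positive constants $c,C$ may change from line to line.

### 3.2 Theorems

**Theorem 1.** Assume (C1) and (C2). There are $\delta_0,c_0,C_0>0$, depending only on $L$ and $S$, such that the following hold for (2.1)–(2.2) with any fixed $0<\delta\le\delta_0$.

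(a) Suppose that $T$ is not roughly weighted. If $\hat\theta(0)\in S$, $a(k)\to0$, and $\sum a(k)=\infty$, then $\hat\theta(k)\to\theta^*$ a.s. If moreover $a(k)=A/(k+1)^\alpha$ with $A>0$ and $0<\alpha\le1$, then a.s. either $\hat\theta(k)=\theta^*$ eventually, or

$$c_0\delta^2\le\limsup_{k\to\infty}\frac{|\hat\theta(k)-\theta^*|}{a(k)}\le C_0\delta^2. \tag{3.3}$$

(b) Suppose that (2.5) holds with $|w|=1$, and let $|\hat\theta(0)-\theta^*|\le c_0\delta^2$. Then, for all positive gains and every perturbation sequence,

$$|\hat\theta(k)-\theta^*|\ge w\cdot(\hat\theta(0)-\theta^*)\qquad\forall\,k.$$

In particular, convergence to $\theta^*$ fails on an open half of this ball of starting points.

**Proof.** By (2.2), the iterates remain in $S$ and $V_k=V(\hat\theta(k))$ is nonincreasing. Hence (2.3) gives

$$|\hat\theta(k')-\theta^*|\le C|\hat\theta(k)-\theta^*|\qquad(k'\ge k). \tag{3.4}$$

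By (2.4) and (C2), there is a $c_1>0$ such that, for small $\delta$ and every $\varepsilon$,

$$d(\theta,\varepsilon)\operatorname{sgn}T(\varepsilon)\ge c\delta^2\quad\text{when }|\theta-\theta^*|\le c_1\delta^2. \tag{3.5}$$

For (b), take $c_0$ small enough that (3.4) keeps all iterates in the ball of (3.5). An accepted step changes $w\cdot\hat\theta$ by $a\,d\,(w\cdot\varepsilon)$, which is nonnegative by (2.5) and (3.5). So $w\cdot\hat\theta(k)$ is nondecreasing, and (b) follows.

For (a), we use the probabilistic descent argument of direct search (cf. Gratton et al. [2015]). Let $\gamma$ be a margin. At $\theta\in S$ put $u=s(\theta)/|s(\theta)|$, using any fixed unit vector at $\theta^*$. Call *good* the first $\lceil\gamma2^p\rceil$ vectors, in lexicographic order, that satisfy (2.6). For good $\varepsilon$, (2.3) and (2.4) give

$$d\ge\gamma|s|+\frac{\delta^2}{6}(\gamma-C\delta-C|s|).$$

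For small $\delta$ we therefore have $c(V+\delta^2)\le d\le C(V+\delta^2)$. Consequently there are $a_0,C_1>0$ such that, if $a\le a_0$ and $V\ge C_1\delta^2a$, then

$$L(\theta+ad\varepsilon)-L(\theta)\ge ad\,(\gamma|s|-Cad)\ge c\,adV.$$

Such a step is accepted, and it lowers $V$ by at least the increase in $L$ divided by $2V$. Thus

$$V_{k+1}\le V_k-c\,a(k)(V_k+\delta^2) \tag{3.6}$$

whenever $\varepsilon(k)$ is good, $a(k)\le a_0$, and $V_k\ge C_1\delta^2a(k)$.

Given the past, $\varepsilon(k)$ is good with a fixed probability of at least $\gamma$. The indicators of good steps are therefore i.i.d., and the sum of $a(k)$ over good steps is a.s. infinite. If $\lim V_k>0$, then (3.6) would apply at every late good step and force $V_k\to-\infty$. Hence $V_k\to0$ a.s.

Now take power gains, and let $n$ run through the powers of two. By Hoeffding's inequality and the Borel-Cantelli lemma, a.s. every late block $[n,2n)$ contains at least $\gamma n/2$ good steps. For such a block, either

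$$V_{2n}\le C_1\delta^2a(n), \tag{3.7}$$

or (3.6) applies at all its good steps, in which case

$$V_{2n}\le V_n-c\delta^2n\,a(n). \tag{3.8}$$

Since $na(n)\ge A/2$, (3.8) cannot hold for all large $n$. So (3.7) holds infinitely often. If (3.7) holds for a large $n$, then (3.8) for the next block would give $V_{4n}<0$. Hence (3.7) holds for all large $n$. For $2n\le k<4n$ it yields $V_k\le4C_1\delta^2a(k)$, which is the upper bound in (3.3).

Finally, an iterate at $\theta^*$ stays there. If $\theta^*$ is never reached, infinitely many steps are accepted. At each late one, (3.5) and (3.4) give

$$c\delta^2a(k)\le|\hat\theta(k+1)-\hat\theta(k)|\le C|\hat\theta(k)-\theta^*|.$$

This is the lower bound. *Q.E.D.*

If $L$ is a sum of functions of single parameters, then $\tau=0$, and under (C2) the vector $v$ supplies weights. One might expect weights to persist as long as $\tau$ is small compared with $|v|$. The next theorem shows otherwise. There $|v|$ is of order $\sqrt p$, and yet an exponentially small interaction suffices, even if it consists of the single term $\varepsilon_1\varepsilon_2\varepsilon_3$.

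**Theorem 2.** Let $\xi_1,\xi_2,\ldots$ be i.i.d. bounded random variables with a density bounded by $M$. Fix $K$. For each $p$, let $T_0$ be any nonrandom cubic form on $R^p$ with $\|T_0\|\le K\sqrt p$ and interaction $\tau$, and let

$$T(x)=T_0(x)+\sum_{l=1}^p\xi_lx_l^3.$$

(a) With probability at least $1-2M\tau2^p$, $T$ is roughly weighted, with strict inequalities in (2.5).

(b) If $\tau\ge p^9\,2^{-p}$ for all large $p$, then, with probability tending to one as $p\to\infty$, $T$ has margin $\tau p^{-7}$ and so is not roughly weighted.

**Proof.** On $\Omega$ we have $T=T_0+\xi\cdot\varepsilon$, where $\xi=(\xi_1,\ldots,\xi_p)$. Thus $\tau$, $R$, and $v-\xi$ in (3.2) are nonrandom. For each $\varepsilon$,

$$\text{Prob}\big(|v\cdot\varepsilon|\le\tau|R(\varepsilon)|\big)\le2M\tau|R(\varepsilon)|.$$

Summing over $\Omega$ and taking $w=v$ proves (a).

For (b) we study the near-ties, meaning the $\varepsilon$ at which $T$ is very small. We show that near-ties of the two signs have almost the same mean but are spread too widely to be separated by a hyperplane. The scale $2^{-p}$ and the Fourier second-moment method are familiar from random number partitioning (Karmarkar et al. [1986], Borgs, Chayes, and Pittel [2001]).

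Absorbing the mean of $\xi_l$ into $T_0$ changes $K$ but not $\tau$, so assume $E\xi_l=0$. Constants now depend only on $K$ and the law of $\xi_1$, and $p$ is large. Put

$$\eta=\tau p^{-3},\qquad\omega_0=p^{-1/2}\log p,$$

$$\kappa(t)=\eta^{-1}1\{\eta/2\le|t|\le\eta\},\qquad\kappa^\circ(t)=\kappa(t)\operatorname{sgn}t.$$

Then $p^62^{-p}\le\eta\le Kp^{-5/2}$. Let

$$\mathcal G=\{G=h\cdot\varepsilon+bR:\ |h|^2+b^2=1,\ h\cdot\xi=0\}.$$

Every $G\in\mathcal G$ has $\|G\|=1$. By the Cauchy-Schwarz inequality, $|G|\le p^{3/2}$ on $\Omega$.

*Step 1: High frequencies.* Let $\psi$ be $\kappa$ or $\kappa^\circ$, with transform $\hat\psi(\omega)=\int\psi(t)e^{-i\omega t}dt$. Then $|\hat\psi|\le1$ and $\int|\hat\psi|^2=2\pi/\eta$. Define

$$\psi_{\rm hi}(t)=\psi(t)-\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\hat\psi(\omega)e^{i\omega t}d\omega.$$

Let $F$ be a nonrandom function on $\Omega$ with the same parity as $\psi$. Then $F\psi_{\rm hi}(T)$ is even, so its average equals its average $\langle\cdot\rangle_+$ over the half-cube $\varepsilon_1=1$. There $T=\xi_1+T'$, with $T'$ independent of $\xi_1$. Integrating over $\xi_1$ and using Plancherel's theorem gives

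$$E|\langle F\psi_{\rm hi}(T)\rangle|^2\le\frac M{2\pi}\int_{|\omega|>\omega_0}|\hat\psi(\omega)|^2\,E|\langle Fe^{i\omega T'}\rangle_+|^2\,d\omega.$$

Let $\phi$ be the characteristic function of $\xi_1$. The last expectation is $4^{1-p}$ times a Hermitian form in the values of $Fe^{i\omega T_0}$. Its matrix is the $(p-1)$-fold Kronecker power of a $2\times2$ matrix with unit diagonal and off-diagonal entries $\phi(\pm2\omega)$. Hence

$$E|\langle Fe^{i\omega T'}\rangle_+|^2\le\left(\frac{1+|\phi(2\omega)|}2\right)^{p-1}\|F\|^2.$$

Frequencies with $|\phi(2\omega)|\le1/p$ contribute at most $C2^{-p}\eta^{-1}\|F\|^2$ to the integral. The other frequencies have measure at most $Cp^2$, because $\phi\in L^2$. Since $\xi_1$ has a density, $|\phi(t)|\le1-c\min(t^2,1)$, so they contribute at most $Cp^2e^{-c\log^2p}\|F\|^2$. Therefore

$$E|\langle F\psi_{\rm hi}(T)\rangle|^2\le Cp^{-6}\|F\|^2.$$

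Apply this to $F=1$, to the $p+1$ functions $\varepsilon_1,\ldots,\varepsilon_p,R$, and to their $(p+1)^2$ pairwise products. All have bounded norm by (3.1). Also $|\hat\kappa(\omega)-1|\le\eta|\omega|$ and $|\hat\kappa^\circ(\omega)|\le\eta|\omega|$. The Cauchy-Schwarz inequality in the coefficients $(h,b)$ now gives, uniformly over $\mathcal G$,

$$\langle\kappa(T)\rangle=o_P(1),\qquad\langle G\kappa^\circ(T)\rangle=O_P(p^{-5/2}), \tag{3.9}$$

$$\langle G^2\kappa(T)\rangle=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\langle G^2e^{i\omega T}\rangle\,d\omega+O_P(p^{-2}). \tag{3.10}$$

*Step 2: Low frequencies.* Fix $|\omega|\le\omega_0$, and put $y_l=i\tan(\omega\xi_l)$ and $\rho=p^{-1/4}$. Write $[F](y)=\sum_BF_B\prod_{l\in B}y_l$ for the multilinear extension of $F$. Then $[F](0)=\langle F\rangle$, and

$$\langle Fe^{i\omega\xi\cdot\varepsilon}\rangle=[F](y)\prod_l\cos(\omega\xi_l). \tag{3.11}$$

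The second-moment matrix of $(1,y_l/\rho)$ has diagonal entries at most one. Since $E\xi_l=0$, its off-diagonal entries are $O(\omega_0^3/\rho)=o(1/p)$. Its $p$-fold Kronecker power thus has norm at most two. For nonrandom $F$, it follows that

$$E|[F](y)|^2\le2\sum_B\rho^{2|B|}|F_B|^2.$$

Let $J_F$ be the vector consisting of $[F]$ and all its first and second partial derivatives. Then $|J_F(0)|^2\le2\|F\|^2$. Applying the last inequality to each component of $J_F-J_F(0)$ gives

$$E|J_F(y)-J_F(0)|^2\le2\sum_B|F_B|^2\sum_{\substack{0\le j\le2\\ j<|B|}}|B|^j\rho^{2(|B|-j)}\le C\rho^2\|F\|^2. \tag{3.12}$$

To make the estimate uniform in $h$, we use the identity $[\varepsilon_lF]=y_l[F]+(1-y_l^2)\partial_l[F]$. With $\lambda=h\cdot y$ and $h'_l=h_l(1-y_l^2)$, it yields

$$[(h\cdot\varepsilon)F]=\lambda[F]+h'\cdot\nabla[F],$$

$$[(h\cdot\varepsilon)^2F]=(\lambda^2+h\cdot h')[F]+2\sum_l(\lambda-h_ly_l)h'_l\,\partial_l[F]+h'\cdot\nabla^2[F]\,h'.$$

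Because $h\cdot\xi=0$, we have $|\lambda|\le C\omega_0^3\sqrt p\le\rho$. Also $\max|y_l|\le C\omega_0\le\rho$. Each of the two expressions therefore differs from its value at $y=0$ by at most

$$C|J_F(y)-J_F(0)|+C\rho\|F\|,$$

a bound that does not involve $h$. Now

$$G^2e^{i\omega T_0}=(h\cdot\varepsilon)^2e^{i\omega T_0}+2b(h\cdot\varepsilon)Re^{i\omega T_0}+b^2R^2e^{i\omega T_0},$$

and the functions $R^je^{i\omega T_0}$, $j=0,1,2$, are nonrandom with bounded norms. Furthermore, $\prod\cos(\omega\xi_l)=e^{-\omega^2|\xi|^2/2}+O(p\omega_0^4)$. So (3.11) and (3.12) give

$$E\sup_{G\in\mathcal G}\Big|\langle G^2e^{i\omega T}\rangle-e^{-\omega^2|\xi|^2/2}\langle G^2e^{i\omega T_0}\rangle\Big|\le C\rho.$$

Substitute this in (3.10). The error is $O_P(\rho\omega_0)=o_P(p^{-1/2})$. Since $|\xi|^2/p\to E\xi_1^2>0$, extending the Gaussian integral to the whole line also costs $o_P(p^{-1/2})$. Thus, uniformly over $\mathcal G$,

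$$\langle G^2\kappa(T)\rangle=\frac{\big\langle G^2\exp(-T_0^2/(2|\xi|^2))\big\rangle}{\sqrt{2\pi}\,|\xi|}+o_P(p^{-1/2}).$$

By Jensen's inequality for the probability weights $2^{-p}G^2$, the numerator is at least $\exp(-\langle G^2T_0^2\rangle/(2|\xi|^2))$. By (3.1), $\langle G^2T_0^2\rangle\le9^3K^2p$. Hence, with probability tending to one,

$$\langle G^2\kappa(T)\rangle\ge cp^{-1/2}\qquad\forall\,G\in\mathcal G. \tag{3.13}$$

*Step 3: The margin.* Almost surely $v\cdot\xi\ne0$. Every unit vector can then be written as

$$u=\beta(tv+h),\qquad h\cdot\xi=0,\quad|h|^2+t^2\tau^2=1,\quad\beta>0.$$

Since $1\le\beta(|v|/\tau+1)$, we have $\beta\ge c\tau p^{-1/2}$. By (3.2),

$$u\cdot\varepsilon=\beta(tT+G),\qquad G=h\cdot\varepsilon-t\tau R\in\mathcal G.$$

Put $X=G\operatorname{sgn}T$. The following statements hold for all $u$ simultaneously, with probability tending to one.

By (3.13) and $|G|\le p^{3/2}$, we have $\langle|X|\kappa(T)\rangle\ge cp^{-2}$. By (3.9), $\langle X\kappa(T)\rangle=o(p^{-2})$. Hence $\langle\max(X,0)\kappa(T)\rangle\ge cp^{-2}$. Points with $X<2p^{-3}$ contribute at most $2p^{-3}$ to this average, again by (3.9). Since $X\kappa(T)\le p^{3/2}/\eta$, a fraction at least $c\eta p^{-7/2}=c\tau p^{-13/2}$ of $\Omega$ satisfies

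$$X\ge2p^{-3},\qquad\eta/2\le|T|\le\eta.$$

This set is invariant under $\varepsilon\mapsto-\varepsilon$, so $T>0$ on half of it. On that half,

$$T\ge\tau p^{-3}/2,\qquad u\cdot\varepsilon\ge\beta(2p^{-3}-\eta/\tau)\ge c\tau p^{-7/2}.$$

For large $p$, the fraction and both lower bounds exceed $\tau p^{-7}$. *Q.E.D.*

**Note.** The margin governs both the frequency and the size of the gains in (3.6). It is inverse-polynomial in $p$ whenever $\tau$ is. Near the threshold $2^{-p}$, the guaranteed progress is exponentially slow.

### 3.3 Comparison with Unmodified SPSA and with Finite Differences

Assume (C1), and let $\delta$ be small. First omit the rejection rule, and suppose that $\sum a(k)=\infty$, $\sum a(k)^2<\infty$, and $v\ne0$ in (3.2). By (2.4), the mean of the gradient estimate at $\theta^*$ is $\delta^2(v+O(\delta))/6\ne0$. The martingale part of the steps taken from points of $S$ has a convergent sum a.s. On the event $\hat\theta(k)\to\theta^*$, the sum of their conditional means diverges. That event therefore has probability zero.

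Next keep the rejection rule, but use the approximation $\tilde s$ of Kiefer and Wolfowitz [1952] with the same fixed $\delta$. Let $w_l=\partial^3L(\theta^*)/\partial\theta_l^3$, and suppose that $w\ne0$. Then

$$\tilde s(\theta)=s(\theta)+\frac{\delta^2}6\big[w+O(\delta+|\theta-\theta^*|)\big].$$

So $w\cdot\tilde s>0$ within distance $c\delta^2$ of $\theta^*$, and the proof of Theorem 1(b) applies in every dimension.

Near $\theta^*$, finite differences offer essentially one direction, whereas SPSA offers $2^{p-1}$. The variability that is usually counted as the price of SPSA is what allows rejection to overcome the bias.

## 4. THE SIGNAL-PLUS-NOISE PROBLEM

### 4.1 Introduction

We now apply the criterion to the model used by Spall [1987]. The observations are independent $N(0,D_\theta+P_j)$ vectors, where $D_\theta=\operatorname{diag}(\theta_1,\ldots,\theta_p)$. We assume that there are $m$ known positive definite noise covariances $P_1,\ldots,P_m$, each used $n$ times. The true value $\theta^\circ$ is interior to a compact parameter set $\Lambda\subset(0,\infty)^p$. If $U_j$ is the sample second-moment matrix of group $j$, then on $\Lambda$, up to a constant,

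$$L(\theta)=-\frac n2\sum_{j=1}^m\Big[\log\det(D_\theta+P_j)+\operatorname{tr}\big((D_\theta+P_j)^{-1}U_j\big)\Big].$$

Put $W_j=(D_{\theta^\circ}+P_j)^{-1}$ and

$$\bar T(x)=\sum_{j=1}^m\operatorname{tr}\big((D_xW_j)^3\big). \tag{4.1}$$

Below, *in large samples* means for almost every data sequence and all sufficiently large $n$, with $p$ and the $P_j$ fixed.

**Lemma 1.** We have $T/(2n)\to\bar T$ a.s. In large samples, (C1) and (C2) hold, $S$ can be taken to contain a fixed neighborhood of $\theta^\circ$, and $T$ is strictly increasing in each coordinate on $\Omega$.

**Proof.** Since $U_j\to D_{\theta^\circ}+P_j$, the function $L/n$ and its derivatives converge uniformly on $\Lambda$ to a limit $\bar L$ and its derivatives. By the information inequality, $\theta^\circ$ is the unique maximizer of $\bar L$. Apply the expansion

$$\log(1+z)+(1+z)^{-1}=1+\tfrac12z^2-\tfrac23z^3+O(z^4)$$

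to the eigenvalues of $tW_j^{1/2}D_xW_j^{1/2}$. The second derivative of $\bar L$ at $\theta^\circ$ along $x\ne0$ is then $-\frac12\sum\operatorname{tr}((D_xW_j)^2)<0$, and the third is $2\bar T(x)$.

Choose a closed ball about $\theta^\circ$, interior to $\Lambda$, on which the Hessian of $\bar L$ is negative definite. Fix $L_0/n$ strictly between $\bar L(\theta^\circ)$ and the supremum of $\bar L$ outside that ball. This gives (C1) and the claim about $S$. Also $\theta^*\to\theta^\circ$, so $T/(2n)\to\bar T$.

For (C2), the implicit function theorem shows that $T(\varepsilon)/n$ is an analytic function of $(U_1,\ldots,U_m)$ on a ball about their limit. The function does not depend on $n$. At $U_j=D_\theta+P_j$, with $\theta$ near $\theta^\circ$, it equals

$$2\sum_j\operatorname{tr}\big((D_\varepsilon(D_\theta+P_j)^{-1})^3\big).$$

This rational function of $\theta$ is not identically zero, since it tends to $2\varepsilon_1\sum_j(\theta_1+(P_j)_{11})^{-3}$ as $\theta_2,\ldots,\theta_p\to\infty$. The zeros of the analytic function thus form a null set. The $U_j$ have a joint density when $n\ge p$, and (C2) follows.

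Finally, with $e_l$ the $l$th coordinate vector,

$$\partial\bar T/\partial x_l=3\sum_j|W_j^{1/2}D_xW_je_l|^2.$$

This is positive when $x_l\ne0$, because the $l$th entry of $D_xW_je_l$ is $x_l(W_j)_{ll}$. So $\bar T$ is strictly increasing in each coordinate on $\Omega$. These finitely many strict inequalities pass to $T$. *Q.E.D.*

In large samples, Lemma 1 gives $v_l=\langle T\varepsilon_l\rangle>0$, and $T(e_l)>0$ because $\bar T(e_l)>0$. Both negative conclusions of Subsection 3.3 therefore hold throughout this model.

The lemma also shows that the signs of $T$ define a constant-sum simple game in the sense of von Neumann and Morgenstern [1953]. Gvozdeva and Slinko [2011] proved that every such game with at most six players is roughly weighted, while the seven-player Fano game of von Neumann and Morgenstern is not. We include short arguments for both combinatorial facts. The new points are that this likelihood always produces such a game, and that it can produce the Fano game.

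### 4.2 The p ≥ 7 Case

**Theorem 3.** Let $p\ge7$ and $m=7$. For each $\theta^\circ$ there is a nonempty open set of $(P_1,\ldots,P_7)$ for which, in large samples, $T$ is not roughly weighted. Thus Theorem 1(a) applies.

**Proof.** Let $f_1,\ldots,f_7\in R^p$ be the indicator vectors of the triples

$$123,\quad145,\quad167,\quad246,\quad257,\quad347,\quad356.$$

Any two of these triples have exactly one common element. For $j\ge1$, let $\zeta_j\in\{-1,1\}^7$ be positive exactly on the $j$th triple, and let $\zeta_0=(1,\ldots,1)$. Distinct vectors among these eight have inner product $-1$. They form a regular simplex, so they sum to zero and span $R^7$.

Take $W_j=\mu(f_jf_j^T+\nu I)$, where $\nu>0$ and $\mu>0$ is small enough that $P_j=W_j^{-1}-D_{\theta^\circ}$ is positive definite. As $\nu\to0$,

$$\mu^{-3}\bar T(\varepsilon)\to\sum_{j=1}^7(f_j\cdot\varepsilon)^3.$$

Consider $\varepsilon=(\zeta_j,\varepsilon')$ with any $\varepsilon'\in\{-1,1\}^{p-7}$. The limit is $189$ if $j=0$ and $27-6=21$ otherwise. For small $\nu$, therefore, $\bar T>0$ at all these points. The same holds for nearby $P_j$, and for $T$ in large samples.

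These points sum to zero and span $R^p$. A vector $w$ satisfying (2.5) has nonnegative inner product with each of them. It is therefore orthogonal to each, and so $w=0$. *Q.E.D.*

For large $p$, no special combinatorial design is needed. The interaction of (4.1) is

$$\tau=6\Bigg[\sum_{l<q<r}\Big(\sum_j(W_j)_{lq}(W_j)_{qr}(W_j)_{rl}\Big)^2\Bigg]^{1/2}. \tag{4.2}$$

**Corollary 2-1.** Fix $m\ge2$ and $\sigma>0$, and let $D_{\theta^\circ}=\sigma^2I$. For each $p$, let $P_2,\ldots,P_m$ be arbitrary nonrandom positive definite matrices. Let $P_1$ be diagonal, with i.i.d. entries drawn from a fixed bounded density on a compact subinterval of $(0,\infty)$. Consider the probability, over $P_1$, that Theorem 1(a) applies in large samples. As $p\to\infty$, this probability tends to zero if $\tau2^p\to0$, and to one if $\tau\ge p^92^{-p}$ for all large $p$.

**Proof.** The first group contributes $\sum\xi_lx_l^3$ to $\bar T$, where $\xi_l=(\sigma^2+(P_1)_{ll})^{-3}$ satisfies the hypotheses of Theorem 2. Each remaining $W=W_j$ has operator norm at most $\sigma^{-2}$. On $\Omega$, the coefficient of $\varepsilon_l$ in $\operatorname{tr}((D_\varepsilon W)^3)$ is

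$$W_{ll}^3+3\sum_{q\ne l}W_{lq}^2W_{qq}\le3\sigma^{-6}.$$

The squares of its third-degree coefficients sum to at most

$$6\sigma^{-4}\sum_q\Big(\sum_lW_{lq}^2\Big)^2\le6p\,\sigma^{-12}.$$

Thus $\|T_0\|\le K\sqrt p$ holds automatically, and Theorem 2 applies to $\bar T$. Strict weights and the existence of a margin both survive small changes in the form. By Lemma 1 they pass to $T$ in large samples. *Q.E.D.*

### 4.3 The p ≤ 6 Case

**Theorem 4.** Let $p\le6$. For every $\theta^\circ$, $m$, and $P_1,\ldots,P_m$, the form $T$ is roughly weighted in large samples. Thus Theorem 1(b) applies.

**Proof.** By Lemma 1, $T$ is increasing and nowhere zero on $\Omega$. It is also odd. If $p=1$, take $w=1$. Otherwise there are two cases.

Suppose that $T>0$ at some vector with at most two positive coordinates. By monotonicity, there are $l\ne q$ such that $T>0$ whenever $\varepsilon_l=\varepsilon_q=1$. By oddness, $T<0$ whenever $\varepsilon_l=\varepsilon_q=-1$. So $w=e_l+e_q$ satisfies (2.5).

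In the remaining case, $T(\varepsilon)>0$ requires at least three positive coordinates, and hence $\sum\varepsilon_l\ge6-p\ge0$. Then $w=(1,\ldots,1)$ satisfies (2.5). *Q.E.D.*

**Note.** The threshold seven comes from the monotonicity in Lemma 1. For general $L$ the threshold is three. When $p\le2$, every odd function on $\Omega$ is linear. When $p=3$, the function $L=-|\theta|^2/2+\theta_1\theta_2\theta_3$ on a small ball has $T=6\varepsilon_1\varepsilon_2\varepsilon_3$. This is positive at the four vertices of a regular tetrahedron, so it has no rough weights.

## 5. CONCLUDING REMARKS

Rejecting unfavorable steps can change the limit of fixed-perturbation SPSA as well as its early behavior. Under (C1) and (C2), with small $\delta$ and gains as in Theorem 1(a), it gives the exact MLE from every start in $S$ precisely when the third derivative is not roughly weighted. In the large-sample signal-plus-noise problem this first becomes possible at $p=7$. In the random designs of Corollary 2-1, it becomes typical at an exponentially small interaction.

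The results have limits. Theorem 1(b) proves failure from an open set of starting points, and makes no claim about every start. Section 4 is asymptotic in the sample size, so it does not decide the particular finite-sample experiments of Spall [1987]. Exact evaluation of $L$ is used throughout. Finally, the factor $p^9$ in Theorem 2 has not been optimized, and the precise location of that threshold remains open.
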